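\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\dent}{\mathsf{h}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bt}{\bm{\theta}}
\begin{document}

\title{How Many Antennas Does Hierarchical Over-the-Air Federated Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical over-the-air federated learning is studied with $M$ users and $K$ receive antennas per cluster, and $I$ local iterations per global iteration. The users do not know their current channels. The convergence bound of Ayg\"un, Kazemi, G\"und\"uz and Duman for this system has a noise floor, and its interference terms do not decrease with the signal-to-noise ratio $\rho$. We give a protocol with the same uplink and the same number of broadcasts, in which the broadcasts report past channel coefficients. For large model dimension and large $\rho$, its bound has no floor and no dependence on data heterogeneity, and the error added by the channel is of order $\rho^{-(1-\varepsilon)\omega}$. A converse for arbitrary protocols shows that the exponent $\omega$ is nearly the best possible. For fixed $I$ the best exponent is $\Theta(\min\{1,K/M^{1/I}\})$, so the number of antennas needed is of order $M^{1/I}$. For large $I$ and $K\le M$ it is $IK/(K+\ln(M/K)+O(1))$. Recovering the users' updates separately gives only $IK/M$.
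\end{abstract}

\section{Introduction}
In over-the-air (OTA) federated learning (FL), mobile users (MUs) transmit simultaneously, and a receiver estimates the sum of their updates from the superposition. If the MUs have no channel state information (CSI), the updates arrive with random weights. The usual remedy is a large receive array \cite{blind}. Ayg\"un et al.\ \cite{hotafl} used this remedy in hierarchical OTA FL (HOTAFL). There, an intermediate server (IS) with $K$ antennas serves each cluster of $M$ MUs, and reports to a parameter server (PS) after $I$ local iterations.

Theorem~1 of \cite{hotafl} bounds the mean squared error of HOTAFL by a recursion with a contraction factor $X$ and an additive term $Y$. The latter contains fading, interference, path loss and data heterogeneity terms that remain at any transmit power. It also contains a noise term that remains at any learning rate. The bound in the journal extension \cite{whfl} has the same structure. The experiments of \cite{hotafl} suppress the interference by using $100$ antennas for $5$ MUs.

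Other work addresses several of these terms. Precoding and power control remove the noise floor \cite{cotaf,weishen}, unequal channels are treated in \cite{abrar,xiang}, and gradient correction handles heterogeneous data in hierarchies with error-free links \cite{mtgc}. The lattice scheme of \cite{fedcpu} needs no transmitter CSI, but it decodes an integer combination of the updates with channel-dependent weights. Fundamental limits are given in \cite{jha} for optimization over a Gaussian channel, and in \cite{dong} for computation in a two-transmitter, two-receiver network. For the channel of \cite{hotafl} with $K<M$, the best high-power guarantee that we know in the literature comes from letting $K$ MUs transmit at a time and separating them. With digital transmission, the squared aggregation error then decays with the signal-to-noise ratio (SNR) $\rho$ as $\rho^{-IK/M}$.

We show that local iterations can replace most of the antennas. In our protocol, \emph{retrospective HOTAFL} (R-HOTAFL), the IS announces after each local iteration the channels that it has just seen. The MUs use them to replace their data by a shorter message that completes the aggregation. We prove a bound of the same form as that of \cite{hotafl}, in which the only channel term of $Y$ is of order $\eta^2\rho^{-(1-\varepsilon)\omega}$, where $\eta$ is the learning rate. A converse determines the best exponent up to a constant factor for every fixed $I$, and up to a factor $1+O(1/(K+\ln M))$ for large $I$. In particular, an exponent bounded away from zero requires an antenna count of order $M$ with one local iteration, $\sqrt M$ with two, and $M^{1/I}$ in general. With many local iterations, $K\gg\ln M$ antennas attain almost the exponent of an array that separates all the MUs.

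Several ingredients come from earlier work. The value of outdated CSI was discovered by Maddah-Ali and Tse \cite{mat} and extended to distributed transmitters in \cite{maleki}. Our aggregation step combines the idea of matching channel uses after the fact \cite{kang}, the almost invariant polynomial spaces of Cadambe and Jafar \cite{cj}, and the use of one linear code by all transmitters \cite{km,ng}. The learning rule uses modulo quantization and error detection \cite{moniqua,davies} with a zooming range \cite{nair}. The converse adapts the aligned image method \cite{dj} and Kaufman's potential method for projections \cite{kaufman}.

Sections~\ref{sec:model} and~\ref{sec:scheme} describe the system and the protocol. Section~\ref{sec:conv} gives the convergence bound and the converse, Section~\ref{sec:num} evaluates the exponents, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
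There are $C$ clusters, each with one IS and $M$ MUs. The goal is to minimize
\[
F(\bt)=\frac1{CM}\sum_{c=1}^C\sum_{m=1}^M F_{m,c}(\bt),\qquad \bt\in\mathbb R^d,\quad d=2N .
\]
Unequal dataset sizes are absorbed by rescaling the local losses $F_{m,c}$. We write $[n]=\{1,\dots,n\}$ and $k=\min\{K,M\}$.

The resources are those of \cite{hotafl}. In a global iteration, each MU may compute $\tau I$ stochastic gradients, and there are $I$ local iterations. A local iteration consists of $N$ uplink channel uses followed by one error-free broadcast from the IS. The IS--PS links are error-free, and clusters do not interfere.

The coefficients from MU $m$ of cluster $c$ are $\mathcal{CN}(0,\beta_{m,c}\sigma_h^2)$ and the noise is $\mathcal{CN}(0,\sigma_z^2)$. All of these are independent across MUs, antennas and channel uses. Each MU has average power at most $P$, and we put $\rho=P\sigma_h^2\min_{m,c}\beta_{m,c}/\sigma_z^2$. After absorbing constants into the inputs, one channel use in a cluster reads
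\begin{equation}\label{eq:ch}
\bm y=\bm H\bm x+\bm z,\qquad \bm H\in\mathbb C^{K\times M},
\end{equation}
where $\bm H$ and $\bm z$ have independent $\mathcal{CN}(0,1)$ entries. Every MU has a power budget that is at least $\rho$ and is $O(\rho)$. The IS observes $\bm H$ and $\bm y$.

All nodes know the system parameters and share public randomness. In a \emph{protocol}, the signal of an MU is an arbitrary function of its data, the randomness, and earlier broadcasts. Thus an MU never has any information about the fading in the current local iteration. The model at the PS after $t$ global iterations is $\bt_{PS}(t)$.

\section{Retrospective HOTAFL (R-HOTAFL)}\label{sec:scheme}
A \emph{schedule} consists of a number of stages $\ell\in[I]$ and positive integers $s_1,\dots,s_{\ell-1}$. Put $r_0=1$ and $r_i=r_{i-1}+ks_i$. We define the cost $q$ of the schedule and the exponent $\omega$ by
\begin{equation}\label{eq:omega}
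q=\sum_{i=1}^{\ell-1}\frac{s_i}{r_{i-1}}+\frac{M}{k\,r_{\ell-1}},
\qquad
\omega=\max_{\text{schedules}}\frac{I-\ell+1}{q}.
\end{equation}
For constants $\varepsilon\in(0,1)$ and $\vartheta\in(0,1/2]$, let
\[
\delta=\rho^{-(1-\varepsilon)\omega/2},\qquad \gamma=\vartheta\delta ,
\]
and let $B$ be a prime with $2CM\sqrt d/\gamma<B\le4CM\sqrt d/\gamma$. The protocol also uses the constants $\mu,L,G,D$ of Section~\ref{sec:conv}.

\subsection{Ideal Communication}\label{sec:ideal}
Suppose first that, once per global iteration, the PS can obtain the sum of one vector in $\mathbb F_B^{d+8}$ from each MU. The PS maintains a model $\bt$ and a radius $R$, initially $\bt_{PS}(0)$ and $LD$, and broadcasts both. Put $U=2(R+2G)$ and $\Delta=\gamma U/\sqrt d$. An iteration with learning rate $\eta$ has three steps.
\begin{enumerate}
\item Each MU averages $\tau I$ stochastic gradients at $\bt$ and divides by $\Delta$. It rounds each entry to an adjacent integer, randomly and without bias, obtaining $\bm n_{m,c}\in\mathbb Z^d$. Its message, reduced modulo $B$, consists of $\bm n_{m,c}$ and eight checks $\lfloor B\langle\bm u_i,\bm n_{m,c}\rangle\rfloor$. Here $\bm u_1,\dots,\bm u_8$ are fresh, public, independent and uniform on $[0,1)^d$.
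\item The PS reads the sum as a vector $\hat{\bm n}$ with entries in $(-B/2,B/2)$ and checks $h_1,\dots,h_8$. It sets $\hat{\bm g}=\Delta\hat{\bm n}/(CM)$. It \emph{accepts} if $\|\hat{\bm g}\|\le U$ and each $\lfloor B\langle\bm u_i,\hat{\bm n}\rangle\rfloor-h_i$ lies in $\{0,\dots,CM-1\}$ modulo $B$.
\item The new state is
\begin{equation}\label{eq:update}
(\bt',R')=\begin{cases}\big(\bt-\eta\hat{\bm g},\ (1-\mu\eta)\|\hat{\bm g}\|+\gamma U\big)&\text{on acceptance},\\ (\bt,\ U/\gamma)&\text{otherwise}.\end{cases}
\end{equation}
\end{enumerate}
Because of the modulo operation, only the global gradient has to lie in the range $U$. The local gradients may be arbitrarily large.

\subsection{OTA Communication}
We now implement this adder over \eqref{eq:ch}, using $k$ antennas at each IS.

\subsubsection{Local Aggregation}
The main step is a linear scheme for the noiseless channel.

\begin{lemma}\label{lem:linear}
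Fix a schedule. As $n\to\infty$, there is a linear scheme with $\ell$ stages and $(q+o(1))n$ channel uses in total by which, if $\bm z=\bm 0$, the IS almost surely recovers the sum of $M$ vectors in $\mathbb C^n$, one held by each MU. All encoding and decoding coefficients are rational functions of the channel coefficients and of public Gaussian variables. The encoders of a stage use only the channels of earlier stages.
\end{lemma}
\begin{IEEEproof}
We use the following fact. If $p_1,\dots,p_j$ are linearly independent polynomials, then $\det[p_a(\bm x_b)]_{a,b\le j}$ is a nonzero polynomial in the points $\bm x_1,\dots,\bm x_j$. It is therefore almost surely nonzero at independent Gaussian points.

An \emph{$(r,n)$-task} consists of vectors $\bm a_1,\dots,\bm a_n\in\mathbb C^M$ and public matrices $\bm G_1,\dots,\bm G_n\in\mathbb C^{r\times M}$ with independent $\mathcal{CN}(0,1)$ entries. MU $m$ holds the $m$-th entry of every $\bm a_t$, and the IS must learn every $\bm G_t\bm a_t$. The vectors may depend on the matrices. Summation is a $(1,n)$-task, since MU $m$ can divide its $t$-th input by the $m$-th entry of $\bm G_t$.

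Let $s\ge1$ and $r'=r+ks$. We show that one stage of $sn$ channel uses reduces an $(r,n)$-task to an $(r',n')$-task with $n'=(1+o(1))rn/r'$.

\emph{Transmission.} The MUs send each $\bm a_t$ in $s$ channel uses. The IS obtains $\bm H_t\bm a_t$ with $\bm H_t\in\mathbb C^{ks\times M}$, and then broadcasts the matrices $\bm H_t$. Form $\bm\Gamma_t\in\mathbb C^{r'\times M}$ by placing the rows of $\bm G_t$ in positions $(t-1)r+1,\dots,tr$ modulo $r'$, and the rows of $\bm H_t$ in the other positions. The $\bm\Gamma_t$ are independent standard Gaussian points of $\mathbb C^\nu$, where $\nu=r'M$. Each row position is occupied by a row of $\bm G_t$ for at most $\lceil rn/r'\rceil$ values of $t$.

\emph{The new task.} Let $b$ be the least positive integer with $b^\nu\ge\lceil rn/r'\rceil$, and let $n'=(b+1)^\nu$. Since $\nu$ is fixed, $n'=(1+o(1))rn/r'$. Let $\Pi_b$ be the space of polynomials on $\mathbb C^\nu$ of degree at most $b$ in each variable. Its dimension is $n'$. Draw fresh public Gaussian matrices $\bm G'_1,\dots,\bm G'_{n'}\in\mathbb C^{r'\times M}$. By the fact above, there are almost surely Lagrange polynomials $\Lambda_u\in\Pi_b$ such that $f=\sum_u f(\bm G'_u)\Lambda_u$ for all $f\in\Pi_b$. Define
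\[
\bm a'_u=\sum_{t=1}^n\Lambda_u(\bm\Gamma_t)\,\bm a_t,\qquad u\in[n'].
\]
Each MU can compute its own entry of $\bm a'_u$ after the broadcast.

\emph{Decoding.} Suppose the IS has learned every $\bm G'_u\bm a'_u$. For $p\in\Pi_{b-1}$, each entry of the matrix function $\bm\Gamma\mapsto p(\bm\Gamma)\bm\Gamma$ belongs to $\Pi_b$. Interpolation gives
\begin{equation}\label{eq:interp}
\sum_{u=1}^{n'}p(\bm G'_u)\,\bm G'_u\bm a'_u=\sum_{t=1}^n p(\bm\Gamma_t)\,\bm\Gamma_t\bm a_t .
\end{equation}
The IS knows the left side. Fix a row of \eqref{eq:interp}, and subtract the terms in which that row of $\bm\Gamma_t$ comes from $\bm H_t$. These terms were received during the stage. At most $b^\nu=\dim\Pi_{b-1}$ unknown scalars remain, with coefficients $p(\bm\Gamma_t)$. Take as many distinct monomials $p$ as there are unknowns. By the fact above, the resulting square system is almost surely invertible. Doing this for every row yields all the $\bm G_t\bm a_t$, which proves the reduction.

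Apply the reduction with $s=s_1,\dots,s_{\ell-1}$. After stage $i$ the task has $n_i=(1+o(1))n/r_i$ vectors, and that stage takes $s_in_{i-1}$ channel uses. In the last stage, list the $Mn_{\ell-1}$ remaining entries vector by vector and send $k$ consecutive entries at a time. They belong to distinct MUs, so the IS recovers them by inverting a square channel submatrix. This takes $\lceil Mn_{\ell-1}/k\rceil$ uses. The total is $(q+o(1))n$, and every operation is rational.
\end{IEEEproof}

With $s_1=1$, the first stage shortens each MU's data by a factor close to $k+1$, however many MUs transmit. Two stages therefore cost $q=1+M/(k(k+1))$, whereas separating the MUs costs $M/k$.

\subsubsection{Global Aggregation}
The MUs apply Lemma~\ref{lem:linear} to integer digits, protected by an erasure code. Each IS forwards its cluster sum to the PS. Public scrambling makes the effect of a decoding failure independent of the data.

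\begin{lemma}\label{lem:adder}
There is $N_0=N_0(M,K,I,\varepsilon)$ such that the following holds for all fixed $N\ge N_0$, $C$ and $\vartheta$, and all sufficiently large $\rho$. In one global iteration, with peak power at most $\rho$, the PS can add $CM$ vectors in $\mathbb F_B^{d+8}$, one from each MU, in this sense: given the inputs, the output is distributed as their sum with probability $1-p$, and as a uniform vector with probability $p$. The number $p\le\gamma^8$ does not depend on the inputs.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:adder}.
\end{IEEEproof}
In the second case we call the output \emph{garbled}. R-HOTAFL is the procedure of Section~\ref{sec:ideal} with this adder.

\section{Convergence Analysis}\label{sec:conv}
Let $\bt^*$ minimize $F$, let $F^*=F(\bt^*)$, and let $D>0$ be a known bound on $\|\bt_{PS}(0)-\bt^*\|$.

\begin{assumption}\label{as1}
The global loss $F$ is $L$-smooth and $\mu$-strongly convex.
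\end{assumption}
\begin{assumption}\label{as2}
Given the query points, the stochastic gradients are independent and unbiased. Each has variance at most $\sigma^2$ and lies within distance $G$ of its mean.
\end{assumption}
We assume no bound on the gradients themselves or on the heterogeneity of the data. For finite datasets, a uniform second moment bound as in \cite{hotafl} implies Assumption~\ref{as2}, possibly with a larger $G$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\varepsilon\in(0,1)$ and $N\ge N_0(M,K,I,\varepsilon)$. There are $\vartheta=\vartheta(L/\mu)$ and $\rho_0=\rho_0(M,K,I,C,N,L/\mu,\varepsilon)$ such that, for $\rho\ge\rho_0$, every nonincreasing sequence $0<\eta(t)\le1/L$, and every $t$, R-HOTAFL satisfies
\begin{equation}\label{eq:main}
\E\|\bt_{PS}(t)-\bt^*\|^2\le 2D^2\prod_{a=0}^{t-1}X(a)+\sum_{b=0}^{t-1}Y(b)\prod_{a=b+1}^{t-1}X(a),
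\end{equation}
where, with $\delta=\rho^{-(1-\varepsilon)\omega/2}$,
\begin{equation}\label{eq:XY}
X(a)=\big(1-(1-\delta)\mu\eta(a)\big)^2,\qquad
Y(a)=\eta^2(a)\Big(\frac{\sigma^2}{CM\tau I}+\delta^2G^2\Big).
\end{equation}
The exponent satisfies $\omega\ge Ik/M$, and also
\begin{equation}\label{eq:lower}
\omega\ge\max_{\ell\in[I]}\frac{(I-\ell+1)\,k}{k+\ell M^{1/\ell}},
\qquad
\omega\ge\frac{(I-M/k)\,k}{k+\ln(M/k)+2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Dividing the losses by $L$ and multiplying the learning rates by $L$, we may assume $L=1$. We take $\rho_0\ge1$, so that $\delta\le1$. In this proof, the constants in $O(\cdot)$ depend only on $\mu$.

Consider one global iteration. Expectations are conditional on its initial state, and primes mark values after \eqref{eq:update}. Write
\[
\bm e=\bt-\bt^*,\quad \lambda=\|\nabla F(\bt)\|,\quad \chi=1-\mu\eta,\quad x=\chi+\delta\mu\eta,\quad v=\frac{\sigma^2}{CM\tau I}.
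\]
Then $X=x^2$, $\delta\le x\le1$, and $\mu\|\bm e\|\le\lambda\le\|\bm e\|$. Call the state \emph{safe} if $\lambda\le R+G$. Our potential is
\[
\Phi=\|\bm e\|^2+wR^2+\eta\Psi,\qquad w=\frac{\gamma\delta\eta^2}{x^2}\le\eta^2,\qquad
\Psi=\begin{cases}0&\text{if safe},\\ \gamma^{-4}\lambda^4/U^2&\text{otherwise}.\end{cases}
\]
We evaluate $\Phi'$ with the same weights $w$ and $\eta$. We first record four facts.

(a) Let $\bm n=\sum_{m,c}\bm n_{m,c}$ and $\bm g=\Delta\bm n/(CM)$. Rounding changes the average gradient by at most $\Delta\sqrt d=\gamma U$. Hence
\[
\E\bm g=\nabla F(\bt),\qquad \E\|\bm g-\nabla F(\bt)\|^2\le v+\gamma^2U^2,\qquad \|\bm g-\nabla F(\bt)\|\le G+\gamma U .
\]

(b) Suppose the output is not garbled. If $\|\bm g\|\le U$, then $\|\bm n\|_\infty<B/2$. So $\hat{\bm n}=\bm n$, all checks pass, and the PS accepts $\bm g$. If $\hat{\bm n}\ne\bm n$, then $\langle\bm u_i,\hat{\bm n}-\bm n\rangle$ is uniform modulo $1$. Check $i$ can pass only if this number is within $CM/B$ of an integer. A wrong vector is therefore accepted with probability at most $(2CM/B)^8\le\gamma^8$.

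(c) If the PS accepts $\hat{\bm g}=\bm g$, the next state is safe. Indeed, by Assumption~\ref{as1} the map $\bt\mapsto\bt-\eta\nabla F(\bt)$ is $\chi$-Lipschitz. Applied to $\bt$ and $\bt'$, this gives $\|\bm g+\nabla F(\bt')-\nabla F(\bt)\|\le\chi\|\bm g\|$. By (a), $\lambda'\le\chi\|\bm g\|+G+\gamma U=R'+G$.

(d) On every outcome, $\|\bt'-\bt\|\le\eta U$ and $\gamma U\le R'\le U/\gamma$. Thus
\begin{equation}\label{eq:crude}
wR'^2\le\gamma^{-2}\eta^2U^2,\qquad \Psi'\le\gamma^{-6}(\lambda+\eta U)^4/U^2 .
\end{equation}

\begin{lemma}\label{lem:safe}
If $\vartheta$ is small enough in terms of $\mu$, then $\E\Phi'\le X\Phi+Y$ in a safe state.
\end{lemma}
\begin{IEEEproof}
Here $\lambda\le U/2$ and $\|\bm g\|\le R+2G+\gamma U\le U$. If the output is not garbled, (b) and (c) give $\Psi'=0$. On this event, the mean of $\|\bm e'\|^2$ is at most $\chi^2\|\bm e\|^2+\eta^2(v+\gamma^2U^2)$. Also $R'\le\chi(\lambda+G)+2\gamma U\le x(\lambda+G+2\vartheta U)$, so
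\[
wR'^2\le\vartheta\delta^2\eta^2(\lambda+G+2\vartheta U)^2 .
\]
If the output is garbled, $\hat{\bm n}$ is symmetric about zero and the checks pass independently of $\hat{\bm n}$. Then $\bt'-\bt$ has mean zero, and the mean of $\|\bm e'\|^2$ is at most
\[
\|\bm e\|^2+\eta^2U^2\le\chi^2\|\bm e\|^2+2\eta\|\bm e\|^2+\eta^2U^2 .
\]
By \eqref{eq:crude} and $\lambda\le U/2$, the mean of $\Phi'$ on this event is at most $\chi^2\|\bm e\|^2+O(\gamma^{-6})(\eta\|\bm e\|^2+\eta^2U^2)$.

Garbling has probability at most $\gamma^8$, and $U^2=O(R^2+G^2)$. Combining the two cases gives, for some $A=A(\mu)$,
\[
\E\Phi'\le\chi^2\|\bm e\|^2+\eta^2v+A\vartheta\delta^2\big(\eta\|\bm e\|^2+\eta^2G^2\big)+A\vartheta^2\delta^2\eta^2R^2 .
\]
Now $x^2-\chi^2=\delta\mu\eta(x+\chi)\ge\delta^2\mu\eta$ and $x^2w=\vartheta\delta^2\eta^2$. It suffices to take $A\vartheta\le\mu$.
\end{IEEEproof}

\begin{lemma}\label{lem:unsafe}
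If $\vartheta$ is small enough in terms of $\mu$, then $\E\Phi'\le X\Phi$ in a state that is not safe.
\end{lemma}
\begin{IEEEproof}
Here $U<4\lambda$, so $\lambda^2\le16\gamma^4\Psi$. On every outcome, $\|\bm e'\|^2\le(\|\bm e\|+\eta U)^2\le x^2\|\bm e\|^2+O(\eta\lambda^2)$. With \eqref{eq:crude}, this gives
\[
\|\bm e'\|^2+wR'^2\le x^2\|\bm e\|^2+O(\gamma^2)\,\eta\Psi .
\]
Accepting $\bm g$ gives $\Psi'=0$. Rejection gives $\lambda'=\lambda$ and $U'\ge U/\gamma$, so $\Psi'\le\gamma^2\Psi$. By Lemma~\ref{lem:adder} and (b), the remaining outcomes have probability at most $2\gamma^8$. On them, $\Psi'=O(\gamma^{-2})\Psi$ by \eqref{eq:crude}. Hence $\E\Phi'\le x^2\|\bm e\|^2+O(\gamma^2)\eta\Psi$. Since $\gamma^2\le\vartheta^2x^2$, the claim follows.
\end{IEEEproof}

Both weights of $\Phi$ increase with $\eta$, so they do not increase with $t$. The initial state is safe and has $\Phi\le2D^2$. Iterating Lemmas~\ref{lem:safe} and~\ref{lem:unsafe} proves \eqref{eq:main}.

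It remains to bound $\omega$. The schedule with $\ell=1$ has $q=M/k$. This gives $\omega\ge Ik/M$, which covers $\ell=1$ in \eqref{eq:lower} and all of \eqref{eq:lower} when $k=M$.

Let $k<M$ and $\ell\ge2$. Put $y=M^{1/\ell}$ and $s_i=\lceil(y-1)r_{i-1}/k\rceil$. Then $r_i\ge y^i$, and $r_i>k$ for $i\ge1$. Therefore
\[
kq\le(\ell-1)(y-1)+\sum_{i=1}^{\ell-1}\frac{k}{r_{i-1}}+y\le(\ell-1)(y-1)+(k+\ell-2)+y\le k+\ell y ,
\]
which proves the first bound in \eqref{eq:lower}. The second is trivial unless $I>M/k$. In that case take $\ell=\lceil M/k\rceil$ and all $s_i=1$. Since $r_i=1+ik$ and $M\le\ell k$,
\[
kq\le k+\sum_{i=1}^{\ell-2}\frac1i+\frac{\ell}{\ell-1}=k+1+\sum_{i=1}^{\ell-1}\frac1i\le k+2+\ln\frac Mk .
\]
Finally, $I-\ell+1\ge I-M/k$.
\end{IEEEproof}

\begin{corollary}
In Theorem~\ref{thm:main}, let $\mu'=(1-\delta)\mu$ and $\eta(t)=1/(L+\mu't)$. For $T\ge1$,
\[
\E F(\bt_{PS}(T))-F^*\le\frac L2\cdot\frac{2(L-\mu')^2D^2+T\big(\sigma^2/(CM\tau I)+\delta^2G^2\big)}{(L+\mu'(T-1))^2}.
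\]
With exact gradients and $\eta(t)=1/L$, the left side is at most $LD^2(1-\mu'/L)^{2T}$.
\end{corollary}
\begin{IEEEproof}
Use $F(\bt)-F^*\le\frac L2\|\bt-\bt^*\|^2$. In the first case $\sqrt{X(a)}=(L+\mu'(a-1))/(L+\mu'a)$, so the products telescope. In the second case $Y=0$.
\end{IEEEproof}

At $\delta=0$, \eqref{eq:XY} is the usual recursion for minibatch stochastic gradient descent over perfect links. The next theorem limits how quickly any protocol can approach it. It allows nonlinear coding and feedback of all received signals.

\begin{theorem}\label{thm:converse}
Fix $M,K,C,I,N,T$ and the path losses. Consider the losses $F_{m,c}(\bt)=\frac\mu2\|\bt-\bm a_{m,c}\|^2$ with $\|\bm a_{m,c}\|\le D$, exact gradients, and $\bt_{PS}(0)=\bm0$. Suppose a family of protocols satisfies
\[
\sup_{(\bm a_{m,c})}\Pr\big\{\|\bt_{PS}(T)-\bt^*\|^2>D^2\rho^{-\xi}\big\}\longrightarrow0\qquad(\rho\to\infty).
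\]
Then
\begin{equation}\label{eq:converse}
\xi\le\frac{TIk}{\max\Big\{k+\sum_{j=k+1}^M\frac1j,\ \ \frac{M^{1/(TI)}}{2TI}\Big\}} .
\end{equation}
The same conclusion holds if the worst-case mean squared error is $O(\rho^{-\xi})$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{corollary}\label{cor:opt}
Let $\omega^*$ be the supremum of the numbers that can replace $\omega$ in the guarantee \eqref{eq:main}--\eqref{eq:XY} of Theorem~\ref{thm:main}, over all protocols. Then
\begin{gather}
\frac{k}{k+IM^{1/I}}\le\omega\le\omega^*\le\min\Big\{I,\ \frac{2I^2k}{M^{1/I}}\Big\},\label{eq:fixedI}\\
\frac{(I-M/k)\,k}{k+\ln(M/k)+2}\le\omega\le\omega^*\le\frac{Ik}{k+\ln(M/k)-\frac12}.\label{eq:largeI}
\end{gather}
In particular, $\omega$ and $\omega^*$ are both $\Theta(\min\{1,K/M^{1/I}\})$, with constants that depend only on $I$.
\end{corollary}
\begin{IEEEproof}
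For the losses of Theorem~\ref{thm:converse}, take $L=\mu$, $\sigma=G=0$ and $\eta=1/\mu$. Then \eqref{eq:main} bounds the error after one global iteration by $2D^2\delta^2$. Apply \eqref{eq:converse} with $T=1$ and let $\varepsilon\to0$. For \eqref{eq:largeI}, note that $\sum_{j\le n}1/j-\ln n$ lies in $(1/2,1]$ for every $n$. The lower bounds come from \eqref{eq:lower}.
\end{IEEEproof}

Over a long run, the exponent per local iteration in \eqref{eq:largeI} is attainable for quadratic losses with any condition number and any $I$.

\begin{corollary}
Let $F$ be an unknown quadratic satisfying Assumption~\ref{as1}, and let the gradients be exact. Fix $I\ge1$ and $\varepsilon\in(0,1)$. For all large $N$, and then all large $T$, some protocol attains $\|\bt_{PS}(T)-\bt^*\|^2\le D^2\rho^{-\xi}$ with probability tending to one as $\rho\to\infty$, uniformly in the losses, where
\[
\xi=\frac{(1-\varepsilon)\,TIk}{k+\ln(M/k)+2}.
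\]
No protocol does so with $\xi>TIk/(k+\ln(M/k)-\frac12)$.
\end{corollary}
\begin{IEEEproof}
The last claim follows from Theorem~\ref{thm:converse}. For the first, merge $T_0$ global iterations into one round, where $T_0I\ge3M/(k\varepsilon)$. Define $\omega,\delta,\gamma$ with $T_0I$ in place of $I$, with $\varepsilon/3$ in place of $\varepsilon$, and with $\vartheta=\mu/(20L\sqrt d)$. Given $U\ge2\|\nabla F(\bt)\|$, steps 1 and 2 of Section~\ref{sec:ideal} return $\nabla F(\bt)$ within $\gamma U$ in one round, with probability at least $1-\gamma^8$.

Query $\bt_{PS}(0)$ and its $d$ shifts by $D$ along the coordinate axes, with $U=4LD$. The differences give an estimate $\hat{\bm A}$ of the Hessian $\bm A$ with $\|\hat{\bm A}-\bm A\|\le8\gamma L\sqrt d=0.4\mu\delta$. In particular $\|\hat{\bm A}^{-1}\|\le2/\mu$.

Now suppose $\|\bm e\|\le D'$, where $\bm e=\bt-\bt^*$. Query $\bt$ with $U=2LD'$ and move to $\bt-\hat{\bm A}^{-1}\hat{\bm g}$. The new error is $\hat{\bm A}^{-1}[(\hat{\bm A}-\bm A)\bm e-(\hat{\bm g}-\bm A\bm e)]$. Its norm is at most $(2/\mu)(0.4+0.1)\mu\delta D'=\delta D'$. There are $\lfloor T/T_0\rfloor-d-1\ge(1-\varepsilon/3)T/T_0$ such steps when $T$ is large. A union bound and \eqref{eq:lower} finish the proof, since $(1-\varepsilon/3)^3\ge1-\varepsilon$.
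\end{IEEEproof}

\noindent\textbf{Remark.} Every term of $Y$ in \eqref{eq:XY} carries a factor $\eta^2$, so the error tends to zero at a fixed power, even when $K<M$. The theorem concerns a new protocol, and our $\eta$ corresponds to the total step $\tau I\eta$ of \cite{hotafl}. The protocol uses digital symbols, and each broadcast carries up to $kMN$ channel coefficients. As is usual in asymptotic alignment, the values of $N_0$ and $\rho_0$ given by the proof are very large. We make no claim at moderate SNR.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the exponents for $M=100$ and $K=10$. The entries come from \eqref{eq:omega} and from \eqref{eq:converse} with $T=1$; they are not simulation results. The combiner of \cite{hotafl} has exponent zero, because its interference terms do not depend on the power.

\begin{table}[h]
\centering
\caption{SNR exponents per global iteration for $M=100$, $K=10$.}\label{tab}
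\begin{tabular}{c|c|c|c|c}
$I$&Separating the MUs&Schedule $(s_i)$&$\omega$ is at least&$\omega^*$ is at most\\\hline
2&0.2&$(1)$&0.52&1.64\\
4&0.4&$(1)$&1.57&3.27\\
20&2.0&$(1,2)$&11.96&16.32
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
When the broadcasts of an IS report past channels, the local iterations of hierarchical OTA FL can cancel interference. This gives a convergence bound with no error floor. The number of antennas needed at high SNR is of order $M^{1/I}$ for $I$ local iterations, and logarithmic in $M$ when there are many. The exact dependence on $I$ in \eqref{eq:fixedI}, the additive constant in \eqref{eq:largeI}, and constructions for moderate dimension and SNR are not settled here.

\appendices
\section{Proof of Lemma~\ref{lem:adder}}\label{app:adder}
We use the following consequence of the Carbery--Wright inequality \cite{cw}. For a nonzero real polynomial $f$ of degree at most $j$ in independent standard Gaussian variables, $\Pr\{|f|\le u\}\le A_fu^{1/j}$ for all $u>0$. Given a fixed rational function $\varphi$ of Gaussian variables, apply this to the squared modulus of its denominator, and apply Markov's inequality to its numerator. This gives $A,\zeta>0$ with
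\begin{equation}\label{eq:tail}
\Pr\{|\varphi|>u\}\le Au^{-\zeta},\qquad u\ge1 .
\end{equation}

\emph{Blocks.} Take a schedule attaining $\omega$. Fix $n$ so that the scheme of Lemma~\ref{lem:linear} takes $\bar n\le(1+\varepsilon/4)qn$ channel uses, and call one run of it a block. Start $\lfloor N/\bar n\rfloor$ independent blocks in each of the first $I-\ell+1$ local iterations. Run the stages of each block in consecutive local iterations. A local iteration then contains at most $\lfloor N/\bar n\rfloor$ copies of each stage, so it needs at most $N$ channel uses.

Let $\alpha=\varepsilon/24$. Write each transmitted symbol of a block as a linear form in the inputs of its MU, and each output as a linear form in the received symbols. Call the block \emph{bad} if any of these finitely many coefficients exceeds $\rho^\alpha$ in modulus. The IS knows which blocks are bad. By \eqref{eq:tail}, blocks are bad independently with probability $O(\rho^{-\alpha\zeta})$, where $\zeta>0$ depends only on $M,K,I,\varepsilon$. An MU replaces a symbol by zero if one of its coefficients exceeds $\rho^\alpha$.

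Let $J$ be a prime between $\frac12\rho^{1/2-3\alpha}$ and $\rho^{1/2-3\alpha}$. The inputs of a block have real and imaginary parts in $\{0,\dots,J-1\}$. All MUs amplify by $\sqrt\rho/(2n\rho^\alpha J)$, so the peak power is at most $\rho$. Given the coefficients of a block that is not bad, each output is the desired integer sum plus Gaussian noise of variance $O(\rho^{4\alpha}J^2/\rho)=O(\rho^{-2\alpha})$. Rounding recovers all these sums except with probability $\exp(-\Omega(\rho^{2\alpha}))$.

\emph{Erasures.} Put $b_0=\lceil4\omega/(\alpha\zeta)\rceil$. Each block carries $2n$ symbols of $\mathbb F_J$ per MU. All MUs use the same Reed--Solomon code across the blocks, with $2nb_0$ parity symbols. This code exists once $J$ exceeds its length. By linearity, the IS recovers the sum of the information vectors modulo $J$ if at most $b_0$ blocks are bad and no rounding error occurs in the others. The failure probability is $O(\rho^{-\alpha\zeta(b_0+1)})=o(\gamma^8)$. The number of information symbols is at least
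\[
\frac{2N\omega}{1+\varepsilon/4}-A_0,
\]
where $A_0$ does not depend on $N$ or $\rho$.

\emph{Packing.} An MU regards its $d+8$ residues modulo $B$ as the digits of an integer in base $MB$. It rewrites this integer in base $\lfloor J/M\rfloor$ and uses the new digits as information symbols. Each sum of $M$ such digits is less than $J$. The IS therefore obtains the exact sum of the $M$ integers, and hence the sum of the residues in each coordinate. As $\rho\to\infty$,
\[
(MB)^{d+8}=\rho^{(1-\varepsilon)(N+4)\omega+o(1)},\qquad \lfloor J/M\rfloor=\rho^{(1-\varepsilon/4)/2+o(1)} .
\]
Since $(1-\varepsilon/4)/(1+\varepsilon/4)\ge1-\varepsilon/2$, the digits fit for large $\rho$ provided that
\[
(1-\varepsilon/2)N\omega-A_0>(1-\varepsilon)(N+4)\omega .
\]
This holds for all $N\ge N_0(M,K,I,\varepsilon)$. The PS adds the $C$ cluster sums modulo $B$. An IS that cannot decode reports zero.

\emph{Scrambling.} Identify $\mathbb F_B^{d+8}$ with the field of order $B^{d+8}$. Draw independent public elements $a$ and $u_{m,c}$, with $a$ uniform among the nonzero elements and each $u_{m,c}$ uniform. An MU with input $v_{m,c}$ sends $av_{m,c}+u_{m,c}$ by the procedure above. The PS subtracts $\sum u_{m,c}$ from its result and divides by $a$.

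The transmitted elements are uniform and independent of $a$ and the inputs. So the decoding error $e$ in their sum is also independent of $a$ and the inputs. The output is $\sum v_{m,c}+e/a$, and given $e\ne0$, the element $e/a$ is uniform among the nonzero elements. This is the stated mixture with $p=\Pr\{e\ne0\}/(1-B^{-d-8})=o(\gamma^8)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We write $\Ent$, $\dent$ and $\MI$ for entropy, differential entropy and mutual information. Floors act on every real and imaginary part.

The following lemma finds a quantization of the inputs with two properties. It is almost decodable once the target $V$ is known, and beyond it the channel output says almost nothing about $V$. The quantization does not depend on the channels of the local iteration. This is what lets us count local iterations.

\begin{lemma}\label{lem:genie}
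Let $(V,\bm X)$ take finitely many values, where $\bm X=(\bm x_1,\dots,\bm x_N)\in(\mathbb C^M)^N$. Send $\bm X$ through $N$ uses of \eqref{eq:ch}, with channels $\bm H$ and noise independent of $(V,\bm X)$, and let $\bm Y$ be the output. There is a vector $\bm j\in\{0,1,2,\dots\}^N$, determined by $(V,\bm X)$, such that $Q=(\bm j,(\lfloor2^{-j_t}\bm x_t\rfloor)_{t\le N})$ satisfies
\[
\Ent(Q\mid V,\bm Y,\bm H)+\MI(V;\bm Y\mid Q,\bm H)+\Ent(\bm j)\le A\ln\ln\big(16+\E\|\bm X\|^2\big),
\]
where $A$ depends only on $M,K,N$.
\end{lemma}
\begin{IEEEproof}
Let $\pi_v$ be the law of $\bm X$ given $V=v$. Put $|\bm j|=\sum_tj_t$ and $w(\bm j)=\prod_t\frac1{(j_t+1)(j_t+2)}$, so that $\sum_{\bm j}w(\bm j)=1$. The values $\lfloor2^{-j_t}\bm x_t\rfloor$ partition the input space into cells. Let $\mathcal B_{\bm j}(\bm X)$ be the union of the cell of $\bm X$ and all cells adjacent to it, $3^{2MN}$ cells in all. Choose $\bm j$ to maximize
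\[
\frac{a(\bm j)}{w(\bm j)},\qquad a(\bm j)=4^{-K|\bm j|}\,\pi_V(\mathcal B_{\bm j}(\bm X)),
\]
breaking ties in a fixed order. The maximum exists because the ratio is positive and tends to zero as $|\bm j|\to\infty$. Define the nonnegative numbers
\[
b_1=K\ln4\cdot\E|\bm j|,\qquad b_2=-\E\ln\pi_V(\mathcal B_{\bm j}(\bm X)),\qquad b_3=-\E\ln w(\bm j).
\]

For each $v$, the weights $3^{-2MN}w(\bm j)\pi_v(\mathcal B_{\bm j})$ sum to one over all $\bm j$ and all cells. Gibbs' inequality gives
\begin{equation}\label{eq:g1}
\Ent(Q\mid V)\le b_2+b_3+O(1),\qquad \Ent(\bm j)\le b_3 .
\end{equation}
Given $Q$, subtract from the output the image of the corner of the cell. What remains at an antenna in use $t$ has second moment at most $1+2M4^{j_t}$. Hence
\begin{equation}\label{eq:g2}
\dent(\bm Y\mid Q,\bm H)\le b_1+O(1).
\end{equation}

Let $f$ be the conditional density of $\bm Y$ given $(V,\bm H)$. For fixed $\bm x_t$ and $\bm x'_t$, the vector $\bm H_t(\bm x_t-\bm x'_t)+\bm z_t$ is complex Gaussian with covariance $(1+\|\bm x_t-\bm x'_t\|^2)\bm I_K$. Averaging the noise density over this law gives
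\[
\E[f(\bm Y\mid V,\bm H)\mid V,\bm X]=\pi^{-KN}\int\prod_{t=1}^N\big(2+\|\bm x_t-\bm x'_t\|^2\big)^{-K}\,d\pi_V(\bm X').
\]
For each $\bm X'$, let $j'_t\ge0$ be the least integer with $\|\bm x_t-\bm x'_t\|\le2^{j'_t}$. Then $\bm X'\in\mathcal B_{\bm j'}(\bm X)$, and the integrand is at most $4^{KN-K|\bm j'|}$. The integral is thus at most $4^{KN}\sum_{\bm j'}a(\bm j')\le4^{KN}a(\bm j)/w(\bm j)$. By Jensen's inequality,
\begin{equation}\label{eq:g3}
\dent(\bm Y\mid V,\bm H)\ge b_1+b_2-b_3-O(1).
\end{equation}

Since $\bm H$ is independent of $(V,Q)$, the chain rule and \eqref{eq:g1}--\eqref{eq:g3} give
\[
\Ent(Q\mid V,\bm Y,\bm H)+\MI(V;\bm Y\mid Q,\bm H)=\Ent(Q\mid V)+\dent(\bm Y\mid Q,\bm H)-\dent(\bm Y\mid V,\bm H)\le2b_3+O(1).
\]
It remains to bound $b_3$. As $(j+1)(j+2)\le2^{j+2}$, we have $b_3\le b_1/2+O(1)$. The left side of \eqref{eq:g3} is at most $KN\ln(\pi e(1+\E\|\bm X\|^2))$, so $\E|\bm j|=O(\ln(2+\E\|\bm X\|^2))$. Finally, $b_3\le2N\ln(2+\E|\bm j|)$ by Jensen's inequality.
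\end{IEEEproof}

We now prove the theorem. The statement about mean squared error follows from the first statement and Markov's inequality, applied with any smaller exponent. We may assume $\xi>0$. Below, $o$ denotes a term that is $o(\ln\rho)$, and $n=TI$ is the total number of local iterations.

\emph{The instance.} Fix $0<\xi'<\xi$ and put $J=\lfloor\rho^{\xi'/2}\rfloor$. Let $W_1,\dots,W_M$ be independent and uniform on $\{0,\dots,J-1\}^d$. Set $\bm a_{m,1}=DW_m/(J\sqrt d)$, and $\bm a_{m,c}=\bm0$ for $c>1$. With $V=\sum_mW_m$, we have $\bt^*=DV/(CMJ\sqrt d)$. Put
\[
R_W=\Ent(W_m)=N\xi'\ln\rho+o .
\]

Let $\cP_0$ contain all the randomness other than $W=(W_m)_m$ and the channels and noise of cluster~1. Let $\cP_i$ consist of $\cP_0$ and the channels and outputs $(\bm H_{i'},\bm Y_{i'})$ of cluster~1 in local iterations $i'\le i$. The input of MU $m$ of that cluster in local iteration $i$ is a function of $(W_m,\cP_{i-1})$, and $\bt_{PS}(T)$ is a function of $\cP_n$.

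Since $\xi'<\xi$, rounding $\bt_{PS}(T)$ to the grid recovers $V$ with probability tending to one. Fano's inequality gives
\begin{equation}\label{eq:fano}
\Ent(V\mid\cP_n)=o .
\end{equation}
Each input $\bm x$ is independent of the current channel. With $\bm\Sigma=\E\bm x\bm x^*$, a channel use therefore conveys at most $\E\ln\det(\bm I_K+\bm H\bm\Sigma\bm H^*)\le k\ln(1+K\operatorname{tr}\bm\Sigma)$ nats. Hence
\begin{equation}\label{eq:cap}
R_Y:=\MI(W;\cP_n)\le nNk\ln\rho+o .
\end{equation}
For $m\in S\subseteq[M]$, define $z(m,S)=\MI(W_m;\cP_n\mid W_{S^c})$. By the independence of the $W_m$,
\begin{equation}\label{eq:zsum}
\sum_{m\in S}z(m,S)\le\MI(W_S;\cP_n\mid W_{S^c})\le R_Y .
\end{equation}

\emph{Revealing quantized inputs.} Fix a nonempty set $S$. Define recursively $\cF_i=(W_{S^c},\cP_i,Q_1,\dots,Q_i)$, where $Q_i$ is given by Lemma~\ref{lem:genie} for local iteration $i$, conditionally on $\cF_{i-1}$. Let $\bm j_i$ be its vector of scales. By the power constraint and Jensen's inequality,
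\begin{align}
\Ent(Q_i\mid V,\bm Y_i,\bm H_i,\cF_{i-1})+\Ent(\bm j_i\mid\cF_{i-1})&=o,\label{eq:dec}\\
\MI(V;\cF_i\mid Q_i,\cF_{i-1})&=o.\label{eq:opaque}
\end{align}
Let $Q_{m,i}$ consist of $\bm j_i$ and the quantized inputs of MU $m$. It is a function of $(W_m,\bm j_i,\cF_{i-1})$. So $\Ent(Q_{m,i}\mid\cF_{i-1})\le\MI(W_m;Q_i\mid\cF_{i-1})+o$. Also, \eqref{eq:fano} and \eqref{eq:dec} give $\Ent(Q_1,\dots,Q_n\mid\cP_n,W_{S^c})=o$. Consequently, for $m\in S$,
\begin{equation}\label{eq:key}
\sum_{i=1}^n\Ent(Q_{m,i}\mid\cF_{i-1})\le\MI(W_m;\cF_n\mid\cF_0)+o\le z(m,S)+o .
\end{equation}
For a nonempty $S'\subseteq S$, the variable $Q_i$ is determined by $\cF_{i-1}$, $W_{S'^c}$ and $(Q_{m,i})_{m\in S'}$. Hence
\begin{equation}\label{eq:key2}
\sum_{i=1}^n\Ent(Q_i\mid\cF_{i-1},W_{S'^c})\le\sum_{m\in S'}z(m,S)+o .
\end{equation}

\begin{lemma}\label{lem:harm}
We have $R_Y\ge\big(k+\sum_{j=k+1}^M1/j\big)R_W-o$.
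\end{lemma}
\begin{IEEEproof}
For every nonempty $S$ we have $\Ent(V\mid\cF_0)\ge R_W$. Use \eqref{eq:fano}, \eqref{eq:opaque}, and \eqref{eq:key2} with $S'=S$:
\begin{equation}\label{eq:large}
R_W-o\le\MI(V;\cF_n\mid\cF_0)\le\sum_i\Ent(Q_i\mid\cF_{i-1})+o\le\sum_{m\in S}z(m,S)+o .
\end{equation}

If $|S|\le k$, repeat the construction with $\bm j_i=\bm0$. Given $\cF_{i-1}$, the inputs of the MUs outside $S$ are known. In each channel use, estimate the other inputs by inverting a fixed $|S|\times|S|$ submatrix $\bm H_S$ of the channel. The floors of the input and of this estimate differ by an integer vector whose second moment, given the channel, is $O(1+\|\bm H_S^{-1}\|^2)$. Its conditional entropy is $O(\ln(2+\|\bm H_S^{-1}\|))$, which has finite mean by \eqref{eq:tail}. So \eqref{eq:dec} still holds, and with it \eqref{eq:key2}.

As in \eqref{eq:g2}, $\dent(\bm Y_i\mid Q_i,\bm H_i)=O(1)$. Given $Q_i$, the past and any part of $W$, local iteration $i$ therefore adds only $O(1)$ nats about $W$. Moreover, $V$ and $W_{\{m\}^c}$ determine $W_m$. Using \eqref{eq:fano}, and \eqref{eq:key2} with $S'=\{m\}$, we get
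\begin{equation}\label{eq:small}
R_W-o\le\MI(W_m;\cF_n\mid\cF_0,W_{\{m\}^c})\le z(m,S)+o,\qquad m\in S,\ |S|\le k .
\end{equation}

For any ordering $m_1,\dots,m_M$ of the MUs, the chain rule gives $R_Y=\sum_jz(m_j,\{m_1,\dots,m_j\})$. Average over all orderings. The $j$-th term is then at least $R_W-o$ for $j\le k$ by \eqref{eq:small}, and at least $R_W/j-o$ for $j>k$ by \eqref{eq:large}.
\end{IEEEproof}

\begin{lemma}\label{lem:rounds}
We have $R_Y\ge M^{1/n}R_W/(2n)-o$.
\end{lemma}
\begin{IEEEproof}
Put $\psi_i(S)=\Ent(V\mid\cP_i,W_{S^c})$. Let $\emptyset\ne S'\subseteq S$, and use the variables $Q_i$ that Lemma~\ref{lem:genie} provides for $S$. By \eqref{eq:opaque}, and because conditioning reduces entropy,
\begin{align*}
\psi_i(S)\ge\Ent(V\mid\cF_i)&\ge\Ent(V\mid Q_i,\cF_{i-1})-o\\
&\ge\Ent(V\mid Q_1,\dots,Q_i,\cP_{i-1},W_{S'^c})-o\\
&\ge\psi_{i-1}(S')-\Ent(Q_1,\dots,Q_i\mid\cP_{i-1},W_{S'^c})-o .
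\end{align*}
By the chain rule and \eqref{eq:key2}, the last entropy is at most $\sum_{m\in S'}z(m,S)+o$. If $S'$ consists of the members of $S$ with the smallest values of $z(m,S)$, then \eqref{eq:zsum} gives
\begin{equation}\label{eq:step}
\psi_{i-1}(S')\le\psi_i(S)+\frac{|S'|}{|S|}R_Y+o .
\end{equation}
Starting from $S_n=[M]$, choose sets $S_n\supseteq\dots\supseteq S_0$ in this way, with $|S_i|=\lfloor M^{i/n}\rfloor$. Then $|S_{i-1}|/|S_i|\le2M^{-1/n}$. Since $S_0$ has one element, $\psi_0(S_0)=R_W$. By \eqref{eq:fano}, $\psi_n(S_n)=o$. Summing \eqref{eq:step} over $i$ gives $R_W\le2nM^{-1/n}R_Y+o$.
\end{IEEEproof}

Combine Lemmas~\ref{lem:harm} and~\ref{lem:rounds} with \eqref{eq:cap}, and divide by $N\ln\rho$. Letting $\rho\to\infty$ and then $\xi'\to\xi$ proves \eqref{eq:converse}. \hfill$\blacksquare$

\end{document}
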